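\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\En}{\mathcal{E}}

\title{\bf Optimal Distributed State Feedback with Partially Nested Communication Delays: One Controller for the Average LQG Cost and All Upper-Tail Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats distributed LQG control under state feedback. Any number of subsystems exchange information with finite delays, at least as fast as the dynamics propagate, and the white Gaussian disturbance may be correlated between subsystems. The controller that minimizes the mean cost is known. Under the usual stabilizability, detectability and definiteness assumptions, we determine for every level $c$ the fastest exponential rate, in the horizon, at which a distributed controller can make the probability of an average cost above $c$ decay. The rate is the Legendre transform of a function computed from one Riccati equation and one finite log-determinant program. We then construct a single nonlinear controller that attains this rate at all levels at once. It also attains the optimal long-run mean cost, and the optimal long-run risk-averse exponential cost for every risk parameter below the breakdown value. No linear controller can do all of this unless the LQG controller is also $\mathcal H_\infty$ optimal.
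\end{abstract}

\section{INTRODUCTION}

Many engineered systems consist of coupled units, each of which has its own controller and hears from the others only after a delay. Such controllers are usually designed to minimize the expectation of a quadratic cost. An expectation says little about the rare runs in which the cost is far above its mean. It is therefore natural to ask how unlikely these runs can be made, and how much average performance has to be given up in exchange.

Vehicle platoons are a case in point. The cost measures spacing errors and control effort, messages are relayed from vehicle to vehicle, and wind acts on the whole formation, so the disturbances are correlated. An operator wants a low cost on a typical trip and a small probability of exceeding a budget. With linear feedback these goals generally conflict, and the best gains depend on the budget.

Linear controllers minimize the mean cost when the information is partially nested \cite{Radner,HoChu}. Feyzmahdavian, Alam and Gattami \cite{FAG} found the optimal controller explicitly for a chain of three vehicles with correlated disturbances. General graphs were treated in \cite{LL} for independent disturbances and in \cite{WXH} for correlated ones, and output feedback over strongly connected graphs was solved in \cite{LD}. These results all concern the mean. The exponential-of-quadratic cost, which weights the tail, is classical in centralized control \cite{Jacobson,Whittle}, as is its link with $\mathcal H_\infty$ control \cite{GD}. It was studied for static teams in \cite{KSM} and for one-step delayed sharing in \cite{FSJ}. A minimum-entropy controller for two nested players was derived in \cite{Lessard}, and a finite test for $\mathcal H_\infty$ performance of stable plants under delay constraints in \cite{Matni}. Each of these designs is tuned to one risk parameter or one attenuation level.

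Here we keep the setting of \cite{FAG}, namely state feedback, correlated white Gaussian disturbances, and information that is not outrun by the dynamics. We allow any number of subsystems and any network with finite delays, and we optimize the whole upper tail of the cost on the exponential scale.

Our contribution has two parts. First, we compute the best tail exponent at every level, over all nonlinear and time-varying distributed controllers. Second, we show that in the long run there is no trade-off. One controller, which knows neither the level nor the horizon, has the optimal average cost and the optimal exponent at every level. To our knowledge the second statement is new even for centralized control. The guarantees are asymptotic in the horizon.

Several tools are borrowed. The linear controllers below are maximum-entropy extensions in the spirit of \cite{DG}, and their optimality is verified by the stationarity argument of \cite{Radner,KSM}. The lower bound on the tail uses Cram\'er's change of measure \cite{DZ}. The gain update is a filtered-reference gradient rule \cite{Morgan}, analyzed as in online convex optimization and online control \cite{Zinkevich,Agarwal}. Regret bounds for bounded disturbances do not suffice for our purpose. A short burst with energy proportional to the horizon is no less likely, on the exponential scale, than the events under study, and it is over before a gain can be learned. We therefore blend two controllers according to the disturbance amplitude, an idea used in \cite{YuHo} for saturation constraints, and we make the transition slow on a logarithmic scale.

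Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the result. The proof is in Section~\ref{sec:proof}, with three arguments deferred to the appendix. Section~\ref{sec:num} evaluates an example and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
We write $|x|_Q^2=x^TQx$, $[A]_{ij}$ for a block of $A$, and $x(0:k)$ for the stacked vectors $x(0),\dots,x(k)$. Signals vanish at negative times, and $\|w\|_N^2=\sum_{k<N}|w(k)|^2$. A filter is a power series $T=\sum_{m\ge0}T_ms^m$ in the unit delay $s$. It is \emph{stable} if its coefficients decay exponentially. A square matrix is stable if its spectral radius is below one. The positive constants $\kappa$, $\mu$ and $\rho<1$ may change from line to line. They never depend on the horizon or on the signals.

\section{System Model and Problem Description}\label{sec:model}

\subsection{System Model}
There are $M$ subsystems, with states $x_i$ and inputs $u_i$. The full state $x(k)\in\mathbb R^n$ obeys
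\begin{equation}\label{eq:plant}
x(k)=\zeta(k)+w(k),\qquad \zeta(k+1)=Ax(k)+Bu(k),\qquad \zeta(0)=0,
\end{equation}
where the $w(k)$ are independent with law $\mathcal N(0,W)$. Thus a disturbance is indexed by the time at which it appears in the state, and $x(0)=w(0)$. Subsystem $i$ receives the state of subsystem $j$ after $d_{ij}$ steps. A policy is \emph{admissible} if each $u_i(k)$ is a Borel function of
\[
\mathcal I_i(k)=\{x_j(t):\ 1\le j\le M,\ 0\le t\le k-d_{ij}\}.
\]

\begin{assumption}\label{as:delay}
The $d_{ij}$ are finite nonnegative integers with $d_{ii}=0$ and $d_{il}\le d_{ij}+d_{jl}$. If $d_{ij}>1$, then $[A]_{ij}=0$ and $[B]_{ij}=0$.
\end{assumption}

Let $d=\max\{1,\max_{ij}d_{ij}\}$. The platoon of \cite{FAG} has $M=3$, $d_{ij}=|i-j|$ and $d=2$. Call $(j,t)$ \emph{visible} from $(i,k)$ if $t\le k-d_{ij}$. The next lemma is the static reduction of \cite{HoChu}.

\begin{lemma}\label{lem:info}
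The admissible policies generate exactly those maps $w\mapsto u$ in which each $u_i(k)$ is a Borel function of the disturbances $w_j(t)$ visible from $(i,k)$.
\end{lemma}
\begin{proof}
The difference $x_j(t)-w_j(t)$ involves $x_l(t-1)$ and $u_l(t-1)$ only for pairs $(l,t-1)$ visible from $(j,t)$. Visibility is transitive. For a control law of either form, induction on time shows that the visible states and the visible disturbances determine each other.
\end{proof}

In particular, all subsystems know $w(0:k-d)$ at time $k$. A linear time-invariant law $u=\Phi w$ is admissible exactly when $\Phi$ is \emph{structured}, meaning that $[\Phi_m]_{ij}=0$ for $m<d_{ij}$.

\subsection{Cost Function}
Put $z=(Q^{1/2}x,R^{1/2}u)$. The cost and the disturbance energy up to time $N$ are
\[
C_N=\|z\|_N^2=\sum_{k<N}\bigl(|x(k)|_Q^2+|u(k)|_R^2\bigr),\qquad
\En_N(w)=\sum_{k<N}|w(k)|^2_{W^{-1}}.
\]

\begin{assumption}\label{as:cost}
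$W\succ0$, $R\succ0$, $Q\succeq0$ and $Q\ne0$. The pair $(A,B)$ is stabilizable and $(Q^{1/2},A)$ is detectable.
\end{assumption}

Write $A=(A-KQ^{1/2})+KQ^{1/2}$ with the first term stable. Then every trajectory of \eqref{eq:plant} satisfies
\begin{equation}\label{eq:detect}
\|x\|_N^2+|\zeta(N)|^2\le\kappa\bigl(C_N+\|w\|_N^2\bigr).
\end{equation}
For a linear time-invariant policy $\gamma$, let $g(\gamma)=\sup_{N,w}C_N/\En_N(w)$ be its squared $\mathcal H_\infty$ gain. Define the \emph{breakdown value} $\theta^*=1/\inf_\gamma g(\gamma)$, where the infimum is over admissible policies of this kind.

\subsection{Problem Formulation}
We seek one admissible policy that minimizes, as $N\to\infty$, all of
\[
\frac1N\E\{C_N\},\qquad \frac1N\log\Prob\{C_N>Nc\}\quad(c\ge0),\qquad
\frac2N\log\E\{e^{\theta C_N/2}\}\quad(0<\theta<\theta^*).
\]
The competing policies may be nonlinear and may be chosen separately for each $N$, $c$ and $\theta$.

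\section{Main Result}\label{sec:main}

We first describe a family of linear controllers $\gamma_\theta$, and then the controller $\gamma^\star$ that solves the problem. The theorem asserts that each step can be carried out.

For $\theta\ge0$, consider the Riccati equation
\begin{equation}\label{eq:ric}
\begin{gathered}
X=Q+A^TPA-L^THL,\qquad H=R+B^TPB,\qquad L=-H^{-1}B^TPA,\\
S=W^{-1}-\theta X,\qquad \Gamma=\theta S^{-1}X,\qquad P=X(I+\Gamma).
\end{gathered}
\end{equation}
A solution is \emph{valid} if $X\succeq0$, $S\succ0$ and $(A+BL)(I+\Gamma)$ is stable. In that case $P\succeq0$, and we define the signals
\[
e=u-Lx,\qquad r=w-\Gamma\zeta .
\]
For a structured $\Phi=(\Phi_0,\dots,\Phi_{d-1})$, apply $u=\Phi w$ at times $0,\dots,d-1$. Let $\mathcal C(\Phi)$ be the $nd\times nd$ matrix of the quadratic form $w(0:d-1)\mapsto C_d+|\zeta(d)|_P^2$. With $E=[I\ 0\ \cdots\ 0]^T$, set
\[
Y(\Phi)=I\otimes W^{-1}-\theta\,\mathcal C(\Phi),\qquad \Delta(\Phi)=\bigl(E^TY(\Phi)^{-1}E\bigr)^{-1},
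\]
and solve the convex program
\begin{equation}\label{eq:prog}
\Lambda(\theta)=\min\bigl\{-\log\det\bigl(W\Delta(\Phi)\bigr):\ \Phi\text{ structured},\ Y(\Phi)\succ0\bigr\}.
\end{equation}
At $\theta=0$ the objective is identically zero, and we select the $\Phi$ that minimizes $\Tr\{WE^T\mathcal C(\Phi)E\}$.

At the minimizer, put $\Psi=Y^{-1}E\Delta$. Its blocks are $\Psi_0=I,\Psi_1,\dots,\Psi_{d-1}$. Define matrices $a_m,b_m$ by requiring $e(m)=a_my$ and $r(m)=b_my$ when $w(0:d-1)=\Psi y$ and $u=\Phi w$. Then $b_0=I$. The controller $\gamma_\theta$ is
\begin{equation}\label{eq:lin}
\xi(k)=r(k)-\sum_{m=1}^{d-1}b_m\xi(k-m),\qquad u(k)=Lx(k)+\sum_{m=0}^{d-1}a_m\xi(k-m).
\end{equation}
Let $\gamma_\infty$ be a coefficientwise limit point of the filters $w\mapsto u$ of $\gamma_\theta$ as $\theta\uparrow\theta^*$. Denote its response to $w$ by $x^\infty$, $u^\infty$ and $z^\infty=T_\infty w$.

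Next, let $L_0$ be the gain $L$ at $\theta=0$, and let $F=I+sL_0\bigl(I-s(A+BL_0)\bigr)^{-1}B$. Choose a matrix polynomial $U$ with stable inverse such that $FU=I+O(s^d)$. Every input can be written uniquely as
\begin{equation}\label{eq:param}
u=u^\infty+L_0(x-x^\infty)+Uv,\qquad\text{and then}\qquad z=T_\infty w+Gv
\end{equation}
for a fixed filter $G$.

Put $\beta_k=(k+2)^{1/8}$. Obtain $\bar w(k)$ from $w(k)$ by multiplying each nonzero scalar coordinate $\omega$ by
\[
\min\bigl\{1,\ \max\{0,\ 2-2\log|\omega|/\log\beta_k\}\bigr\}.
\]
Coordinates smaller than $\beta_k^{1/2}$ in magnitude are kept, and those larger than $\beta_k$ are removed. Let $\mathcal S_k$ be the set of structured filters $\Theta$ with $\Theta_m=0$ for $m>\beta_k$ and $\|\Theta\|\le\beta_k$, where $\|\cdot\|$ is the Euclidean norm of all coefficients. The controller $\gamma^\star$ is \eqref{eq:param} with
\begin{equation}\label{eq:adapt}
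\begin{aligned}
v(k)&=\sum_m\Theta^{k-d}_m\,\bar w(k-m),\\
\Theta^k&=\operatorname{Proj}_{\mathcal S_k}\bigl(\Theta^{k-1}-\beta_k^{-4}D^k\bigr),\\
D^k_m&=\sum_{p\ge0}G_p^Tz(k)\,\bar w(k-p-m)^T\qquad(0\le m\le\beta_k).
\end{aligned}
\end{equation}
Here $D_m^k=0$ for $m>\beta_k$, and $\Theta^k=0$ for $k<0$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:delay} and \ref{as:cost} hold. Then $0<\theta^*<\infty$. A number $\theta\ge0$ is below $\theta^*$ if and only if \eqref{eq:ric} has a valid solution for which \eqref{eq:prog} is feasible. The controllers $\gamma_\theta$ for $0\le\theta<\theta^*$, $\gamma_\infty$ and $\gamma^\star$ exist and are admissible. Let $c_0=\lim_N\E\{C_N\}/N$ under $\gamma_0$, and let
\[
I(c)=\tfrac12\sup_{0\le\theta<\theta^*}\bigl(\theta c-\Lambda(\theta)\bigr).
\]
\begin{enumerate}
\item[a)] For every sequence of admissible policies, one for each horizon, every $c\ge0$ and every $\theta\in(0,\theta^*)$,
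\begin{gather*}
\liminf_N\frac1N\E\{C_N\}\ge c_0,\qquad
\liminf_N\frac1N\log\Prob\{C_N>Nc\}\ge-I(c),\\
\liminf_N\frac2N\log\E\{e^{\theta C_N/2}\}\ge\Lambda(\theta).
\end{gather*}
\item[b)] Under the single policy $\gamma^\star$, the three limits exist and equal these bounds, for all such $c$ and $\theta$. Moreover, for each $\varepsilon>0$ there is a $\kappa$ such that $C_N\le(1+\varepsilon)\En_N(w)/\theta^*+\kappa N^{3/4}$ for all $N$ and all sequences $w$.
\item[c)] Every sequence of admissible linear policies, possibly time-varying, with $\E\{C_N\}/N\to c_0$ satisfies
\[
\liminf_N\frac1N\log\Prob\{C_N>Nc\}\ge-\frac{c}{2g(\gamma_0)}\qquad(c\ge0).
\]
If $g(\gamma_0)>1/\theta^*$, such a sequence misses the exponent $I(c)$ for all sufficiently large $c$.
\end{enumerate}
\end{theorem}

For three vehicles, $\gamma_0$ is the controller of \cite[Theorem 1]{FAG}, up to the sign convention for $L$. Indeed, at $\theta=0$ we have $\Psi=E$, $\xi=w$, $a_0=\Phi_0-L$ and $a_1=\Phi_1-L(A+B\Phi_0)$. The gains minimize $\sum_m\Tr\{Ha_mWa_m^T\}$, which is the quadratic problem solved there by vectorization. The bound on the mean in a) is known \cite{FAG,LD,WXH} and comes out of the proof along the way.

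The idea behind $\gamma^\star$ is as follows. Under a well designed controller, the most likely cause of a large average cost is a long stretch of disturbances that looks like a particular colored noise. The gradient rule learns the best response to that noise from the common information. Bursts that are too large to learn from are left to $\gamma_\infty$, and each subsystem can recognize them from the data it already has.

\section{Optimal Controller Derivation}\label{sec:proof}

We analyze $\gamma_\theta$ first, then derive the lower bounds, and finally show that $\gamma^\star$ meets them. Since $C_1\ge|w(0)|_Q^2$ and $Q\ne0$, we have $\theta^*<\infty$. We start from a classical fact about centralized control, whose proof is recalled in the appendix.

\begin{proposition}[cf.\ \cite{BB}]\label{prop:ric}
If $\theta=0$ or $0<\theta<\theta^*$, then \eqref{eq:ric} has a valid solution.
\end{proposition}

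\subsection{Cost Decomposition}

\begin{lemma}\label{lem:squares}
Let $X$ be valid. Every trajectory satisfies
\begin{equation}\label{eq:squares}
\En_N(w)-\theta C_N-\theta|\zeta(N)|_P^2=\sum_{k<N}\bigl(|r(k)|_S^2-\theta|e(k)|_H^2\bigr).
\end{equation}
Consider a second trajectory, marked by an asterisk, with the same $w$, and write $\tilde x=x-x^*$, $\tilde z=z-z^*$ and so on. Then
\begin{equation}\label{eq:polar}
\sum_{k<N}z^*(k)^T\tilde z(k)+\zeta^*(N)^TP\tilde\zeta(N)
=\sum_{k<N}\bigl(e^*(k)^TH\tilde e(k)+r^*(k)^TX\tilde x(k)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Completing the square in $u$ and in $w$ gives
\begin{equation}\label{eq:one}
\begin{aligned}
|z(k)|^2+|\zeta(k+1)|_P^2&=|x(k)|_X^2+|e(k)|_H^2,\\
|w(k)|^2_{W^{-1}}-\theta|x(k)|_X^2&=|r(k)|_S^2-\theta|\zeta(k)|_P^2 .
\end{aligned}
\end{equation}
Summation yields \eqref{eq:squares}. For \eqref{eq:polar}, polarize the first identity, substitute $Xx^*=P\zeta^*+Xr^*$ and $\tilde x=\tilde\zeta$, and sum.
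\end{proof}

\subsection{Finite Window Problem}

\begin{lemma}\label{lem:prog}
If $0<\theta<\theta^*$, then \eqref{eq:prog} is feasible. Whenever it is feasible, it is convex and its minimum is attained. The minimum that defines $\Phi$ at $\theta=0$ is also attained.
\end{lemma}
\begin{proof}
Take an admissible $u=\Phi w$ with gain $g<1/\theta$, and a nonzero $y\in\mathbb R^{nd}$. Define a starred trajectory by $w(0:d-1)=y$ and $u^*=\Phi w$ before time $d$, and by $e^*=r^*=0$ from time $d$ on. This determines the rest of $w$, and the trajectory decays exponentially because $X$ is valid.

Compare it with the response of $u=\Phi w$ to the same $w$, which is bounded by \eqref{eq:detect}. The right side of \eqref{eq:polar} vanishes and the terminal term tends to zero. Hence $C_\infty\ge C^*_\infty$. Applying \eqref{eq:squares} with $N=d$ and with $N\to\infty$ gives
\[
y^TY(\Phi)y=\En_\infty(w)-\theta C_\infty^*\ge(1-\theta g)\En_\infty(w)>0 .
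\]

The trajectory is affine in $\Phi$, so $Y$ is matrix concave. For $y\in\mathbb R^n$, the number $|y|_\Delta^2$ is the minimum of the form $Y$ over $w(1:d-1)$ with $w(0)=y$. Thus $\Delta$ is matrix concave and the program is convex. Since $E^T\mathcal C(\Phi)E\succeq\sum_m\Phi_m^TR\Phi_m$, the feasible set is bounded when $\theta>0$, and the quadratic objective at $\theta=0$ is coercive.

It remains to keep a minimizing sequence away from the boundary. Let $Y_j,\Delta_j$ be defined like $Y,\Delta$, for a window of length $j\le d$. The trailing principal block of $Y_{j+1}$ is $Y_j$, so $\det Y=\prod_{j=1}^d\det\Delta_j$. Extending a window by the value $w(j)$ that makes $r(j)=0$ does not increase \eqref{eq:squares}. Therefore $\Delta_{j+1}\preceq\Delta_j$, and $\det Y\ge(\det\Delta)^d$. Every limit point of a minimizing sequence thus has $Y\succ0$.
\end{proof}

\subsection{Steady State Controller Derivation}

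\begin{lemma}\label{lem:white}
Suppose that $X$ is valid and \eqref{eq:prog} is feasible. Then $\gamma_\theta$ is admissible. Its filters $\xi\mapsto(w,x,u)$ and $w\mapsto(x,u)$ are stable and have realizations of order $nd$. There is a fixed $Y'\succ0$ such that, for $N\ge d$,
\begin{equation}\label{eq:white}
\En_N(w)-\theta C_N=\sum_{k=0}^{N-d}|\xi(k)|_\Delta^2+|\xi(N-d+1:N-1)|^2_{Y'}+\theta|\zeta(N)|_P^2 .
\end{equation}
Consequently, under $\gamma_\theta$,
\begin{equation}\label{eq:margin}
\En_N(w)-\theta C_N\ge\mu\|w\|_N^2,\qquad \E\{e^{\theta C_N/2}\}\le\kappa e^{N\Lambda(\theta)/2}.
\end{equation}
\end{lemma}
\begin{proof}
A trajectory is recovered from $(e,r)$ by the stable system
\[
w=\Gamma\zeta+r,\quad x=\zeta+w,\quad u=Lx+e,\quad \zeta(k+1)=(A+BL)x(k)+Be(k).
\]
Under \eqref{eq:lin} we have $e=a\xi$ and $r=b\xi$, so $\xi\mapsto(w,x,u)$ is stable. The map $\xi(0:N-1)\mapsto w(0:N-1)$ is unit lower triangular. It and its inverse are realized with the state $(\zeta(k),\xi(k-d+1:k-1))$.

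By the definition of $a$ and $b$, the first $d$ coefficients of $\xi\mapsto w$ and $\xi\mapsto u$ are those of $\Psi$ and $\Phi\Psi$, regarded as filters. The first $d$ coefficients of $w\mapsto u$ are therefore $\Phi_0,\dots,\Phi_{d-1}$. Later coefficients are unconstrained, so $\gamma_\theta$ is admissible.

Let $\Psi^{(j)}$ be $\Psi$ shifted down by $j$ blocks, with the last $j$ blocks dropped. Time invariance and \eqref{eq:squares} with $N=d$ give
\[
\sum_{m=\max(j,l)}^{d-1}\bigl(b_{m-j}^TSb_{m-l}-\theta a_{m-j}^THa_{m-l}\bigr)=\Psi^{(j)T}Y\Psi^{(l)} .
\]
For $l=0$ the right side is $\Psi^{(j)T}E\Delta$, which equals $\Delta$ if $j=0$ and zero otherwise.

Now expand the right side of \eqref{eq:squares} in $\xi$. If $t\le N-d$, the whole response of $(e,r)$ to $\xi(t)$ lies within the horizon. So $\xi(t)$ contributes $|\xi(t)|^2_\Delta$ and has no cross term with a later value. The last $d-1$ values contribute the form $Y'=[\Psi^{(j)T}Y\Psi^{(l)}]_{1\le j,l<d}$, which is positive definite because $Y\succ0$ and $\Psi_0=I$. This proves \eqref{eq:white}.

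The right side of \eqref{eq:white} is at least $\mu\|\xi\|_N^2$. Hence the rational filter $w\mapsto\xi$ is bounded on $\ell_2$, and so it is stable. The first bound in \eqref{eq:margin} follows from $\|w\|_N\le\kappa\|\xi\|_N$. For the second, change variables from $w$ to $\xi$ in the Gaussian integral and drop the last term of \eqref{eq:white}.
\end{proof}

Lemma~\ref{lem:white} at $\theta=0$ shows that $\theta^*>0$. By \eqref{eq:margin}, $\theta g(\gamma_\theta)<1$ whenever the construction is possible. Together with Proposition~\ref{prop:ric} and Lemma~\ref{lem:prog}, this proves the characterization of $\theta^*$ in the theorem.

Let $\nu_\theta$ be the law of $w$ obtained by taking the $\xi(k)$ independent with law $\mathcal N(0,\Delta^{-1})$. Then $\nu_0$ is the true law. Let $\E_\theta$ denote expectation under $\nu_\theta$, and let $c_\theta$ be the steady state value of $\E_\theta\{|z(k)|^2\}$ under $\gamma_\theta$. Time averages of quadratic forms in stably filtered white Gaussian noise converge in $L^2$. Hence \eqref{eq:white} shows that, in $L^1(\nu_\theta)$,
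\begin{equation}\label{eq:llr}
\frac{\En_N(w)}N\to n+\theta c_\theta,\qquad
\frac1N\log\frac{d\nu_\theta}{d\nu_0}
=\frac{\En_N(w)-\sum_{k<N}|\xi(k)|^2_\Delta}{2N}-\frac{\Lambda(\theta)}2
\to\frac{\theta c_\theta-\Lambda(\theta)}2 ,
\end{equation}
where the density is that of $w(0:N-1)$. The next lemma says that $\gamma_\theta$ is the best response to the colored noise $\nu_\theta$.

\begin{lemma}\label{lem:best}
Fix $0\le\theta<\theta^*$, and let $z^*$ be the response of $\gamma_\theta$. There is a $\kappa$ such that, for all admissible policies and all $N$,
\[
\E_\theta\{C_N\}\ge Nc_\theta-\kappa+\tfrac12\E_\theta\{\|z-z^*\|_N^2\}.
\]
\end{lemma}
\begin{proof}
Let $V=\E_\theta\{\|\tilde z\|_N^2\}$. We may assume $V<\infty$, since otherwise $\E_\theta\{C_N\}=\infty$. Stability gives $\E_\theta\{\|z^*\|_N^2\}=Nc_\theta+O(1)$. It therefore suffices to show that $\E_\theta\{\sum_{k<N}z^*(k)^T\tilde z(k)\}=O(\sqrt V)$, uniformly in the policy and in $N$.

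We use \eqref{eq:polar}. The expectation of its terminal term is $O(\sqrt V)$, by \eqref{eq:detect} applied to the difference trajectory. Write
\[
\begin{bmatrix}H\tilde e(k)\\X\tilde x(k)\end{bmatrix}=\sum_{p\ge0}K_p\tilde u(k-p),\qquad
h(k)=\begin{bmatrix}e^*(k)\\r^*(k)\end{bmatrix}=\sum_{m<d}h_m\xi(k-m),\qquad
h_m=\begin{bmatrix}a_m\\b_m\end{bmatrix}.
\]
For $p\ge d$, the vector $\tilde u(k-p)$ is a function of $\xi(0:k-d)$, so it is independent of $h(k)$. The right side of \eqref{eq:polar} thus has expectation
\begin{equation}\label{eq:lambda}
\sum_{t<N}\E_\theta\{\lambda(t)^T\tilde u(t)\},\qquad \lambda(t)=\sum_{p<d,\ t+p<N}K_p^Th(t+p).
\end{equation}
Let $d-1\le t\le N-d$. Then $\lambda(t)$ is independent of $w(0:t-d)$, and for $m<d$,
\begin{equation}\label{eq:grad}
\E_\theta\{\lambda(t)w(t-m)^T\}=\sum_{p,l\ge0,\ p+m+l<d}K_p^Th_{p+m+l}\Delta^{-1}\Psi_l^T .
\end{equation}

Hold $\Psi$ and $\Delta$ fixed and put $f(\Phi')=\Tr\{\Delta^{-1}\Psi^T\mathcal C(\Phi')\Psi\}$. Identity \eqref{eq:polar}, with $N=d$ and $w(0:d-1)=\Psi y$, shows that \eqref{eq:grad} is half the gradient of $f$ with respect to $\Phi'_m$ at $\Phi'=\Phi$. For $\theta=0$, $f$ is the function that $\Phi$ minimizes. For $\theta>0$, the differential $\mathrm d\Delta=\Psi^T(\mathrm dY)\Psi$ shows that the objective of \eqref{eq:prog} has gradient $\theta\nabla f$ at $\Phi$. In both cases block $(i,j)$ of \eqref{eq:grad} vanishes for $m\ge d_{ij}$.

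So $\lambda_i(t)$ is uncorrelated with all disturbances visible from $(i,t)$. These variables are jointly Gaussian, and hence $\lambda_i(t)$ is independent of $\tilde u_i(t)$. Term $t$ of \eqref{eq:lambda} is therefore zero. At most $2d$ terms remain, and each is $O(\sqrt V)$.
\end{proof}

Jensen's inequality gives $\log\E\{e^{Z}\}\ge\E_\theta\{Z-\log(d\nu_\theta/d\nu_0)\}$ for a nonnegative function $Z$ of $w(0:N-1)$. With Lemma~\ref{lem:best} and \eqref{eq:llr}, it shows that every sequence of admissible policies satisfies
\begin{equation}\label{eq:gibbs}
\liminf_N\frac2N\log\E\{e^{\theta'C_N/2}\}\ge\Lambda(\theta)+(\theta'-\theta)c_\theta
\qquad(\theta'\ge0,\ 0\le\theta<\theta^*).
\end{equation}

\begin{lemma}\label{lem:reg}
The function $\Lambda$ is convex and continuously differentiable on $[0,\theta^*)$. Its derivative is $c_\theta$ and takes every value in $[c_0,\infty)$. A limit point $\gamma_\infty$ exists. Every such limit point is admissible, has a stable response $w\mapsto(x,u)$, and has gain $1/\theta^*$.
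\end{lemma}
\begin{proof}
Apply \eqref{eq:gibbs} to $\gamma_{\theta'}$ and use \eqref{eq:margin}. This gives $\Lambda(\theta')\ge\Lambda(\theta)+(\theta'-\theta)c_\theta$, so $\Lambda$ is convex with subgradient $c_\theta$.

Under $\gamma_\theta$ we have
\[
f_N(t):=\frac2N\log\E\{e^{tC_N/2}\}=-\frac1N\sum_{j=1}^{nN}\log(1-t\sigma_j),\qquad 0\le\sigma_j\le g(\gamma_\theta).
\]
Since $\theta g(\gamma_\theta)<1$, the second derivative $f_N''$ is bounded near $\theta$, uniformly in $N$. Also $\Lambda(t)\le\liminf f_N(t)$ by \eqref{eq:gibbs}, and $f_N(\theta)\to\Lambda(\theta)$ by \eqref{eq:margin}. For $\theta>0$ it follows that $\Lambda(\theta+t)+\Lambda(\theta-t)-2\Lambda(\theta)\le\kappa t^2$ for small $t$, so $\Lambda$ is differentiable at $\theta$. For $\theta=0$ we have $f_N'(0)\to c_0$, and hence $tc_0\le\Lambda(t)\le tc_0+\kappa t^2$. The derivative of a differentiable convex function is continuous.

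Let $\theta\uparrow\theta^*$. By \eqref{eq:detect} and \eqref{eq:margin}, the filters $w\mapsto(x,u)$ are uniformly bounded on $\ell_2$, so coefficientwise limit points exist. Any limit is structured, satisfies \eqref{eq:plant}, and has $\theta^*C_N\le\En_N(w)$. Its gain is therefore $1/\theta^*$. Its Hankel matrix has rank at most $nd$, so it is rational. A rational filter with square summable coefficients is stable.

Suppose that $c_\theta$ stays bounded. By \eqref{eq:llr}, the filters that map $\eta=\Delta^{1/2}\xi$ to $w$ then have uniformly bounded sums of squared coefficients. Along a further subsequence they converge to a filter $\Xi$, which is stable by the same rank argument. Passing to the limit in \eqref{eq:white} gives
\[
\En_N(\Xi\eta)-\theta^*\|T_\infty\Xi\eta\|_N^2\ge\|\eta\|_{N-d+1}^2\qquad\text{for all }\eta\text{ and }N\ge d.
\]
Let $N\to\infty$ and use Parseval's identity. We obtain $\Xi^{\mathsf H}(W^{-1}-\theta^*T_\infty^{\mathsf H}T_\infty)\Xi\succeq I$ on the unit circle, where $\mathsf H$ denotes the conjugate transpose. As $\Xi$ is square, the middle factor is positive definite on the whole circle. Then $g(\gamma_\infty)<1/\theta^*$, a contradiction. So $c_\theta\to\infty$.
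\end{proof}

In particular $I(c_\theta)=\frac12(\theta c_\theta-\Lambda(\theta))$, which is the second limit in \eqref{eq:llr}. Also $I$ is Lipschitz, and $I(c)=0$ for $c\le c_0$.

\subsection{Controller Decomposition}

\begin{lemma}\label{lem:param}
The polynomial $U$ exists, and $G$ is stable. In \eqref{eq:param}, $u$ is admissible if and only if each $v_i(k)$ is a Borel function of the disturbances visible from $(i,k)$. Moreover, $\|v\|_N^2\le\kappa(C_N+\|w\|_N^2)$.
\end{lemma}
\begin{proof}
Expand $F^{-1/j}$ by the binomial series in $F-I=O(s)$, and let $V_j$ be its truncation to degree $d-1$. Then $F(V_j)^j=I+O(s^d)$. As $j\to\infty$ we have $V_j\to I$, so $U=(V_j)^j$ is invertible on the closed unit disc for large $j$.

The difference $x-x^\infty$ is driven by $BUv$ through the stable matrix $A+BL_0$. Hence $G$ is stable, and $u-u^\infty=FUv$. Both $FU$ and its inverse are $I+O(s^d)$. Any causal function of $w$ delayed by $d$ steps is known to all subsystems, which proves the equivalence. The bound follows from $v=U^{-1}\bigl(u-u^\infty-L_0(x-x^\infty)\bigr)$ and \eqref{eq:detect}.
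\end{proof}

In \eqref{eq:adapt}, the filter $\Theta^{k-d}$ is structured and depends only on $w(0:k-d)$, and $\bar w$ is computed coordinate by coordinate. Thus $\gamma^\star$ is admissible.

\begin{proof}[Proof of Theorem~\ref{thm:main}a]
The first bound is Lemma~\ref{lem:best} at $\theta=0$, and the third is \eqref{eq:gibbs} with $\theta'=\theta$.

For the second, choose $\theta$ with $c_\theta>c$. By \eqref{eq:llr} there is a $\kappa_1$ with $\nu_\theta\{\|w\|_N^2>\kappa_1N\}\to0$. Given a policy, let $\mathcal A=\{C_N\le Nc,\ \|w\|_N^2\le\kappa_1N\}$. On $\mathcal A$ we have $\|v\|_N^2\le\kappa_2N$, where $\kappa_2$ does not depend on the policy.

Modify the policy by replacing $v_i(k)$ with zero whenever the original values satisfy $\sum_{t\le k}|v_i(t)|^2>\kappa_2N$. The new policy is admissible by Lemma~\ref{lem:param}. Its cost $C_N'$ equals $C_N$ on $\mathcal A$ and never exceeds $\kappa(N+\|w\|_N^2)$. Lemma~\ref{lem:best} and the Cauchy--Schwarz inequality give
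\[
Nc_\theta-\kappa\le\E_\theta\{C'_N\}\le Nc+\kappa N\,\nu_\theta(\mathcal A^c)^{1/2}.
\]
Hence $\nu_\theta\{C_N>Nc\}\ge\mu$ for all large $N$, uniformly in the policy. For any $\varepsilon>0$, \eqref{eq:llr} shows that $d\nu_\theta/d\nu_0\le e^{N(I(c_\theta)+\varepsilon)}$ with $\nu_\theta$-probability tending to one. Therefore
\[
\Prob\{C_N>Nc\}\ge(\mu-o(1))\,e^{-N(I(c_\theta)+\varepsilon)} .
\]
If $c<c_0$, take $\theta=0$. Otherwise let $c_\theta\downarrow c$, which is possible by Lemma~\ref{lem:reg}.
\end{proof}

\subsection{Adaptation Structure}
For a fixed structured polynomial $\Theta$, let $z^\Theta=T_\infty w+G\Theta\bar w$ and $C_N^\Theta=\|z^\Theta\|_N^2$. This is the cost obtained when the gains in \eqref{eq:adapt} are frozen at $\Theta$. The first lemma compares $\gamma^\star$ with every frozen controller, along every disturbance sequence.

\begin{lemma}\label{lem:regret}
For every structured polynomial $\Theta$ and every $\varepsilon>0$ there is a $\kappa$ such that the cost of $\gamma^\star$ satisfies $C_N\le(1+\varepsilon)C_N^\Theta+\kappa N^{3/4}$ for all $N$ and all $w$.
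\end{lemma}

The second lemma shows that handing the large disturbances to $\gamma_\infty$ costs nothing on the exponential scale.

\begin{lemma}\label{lem:burst}
For every $\theta\in(0,\theta^*)$ and $\varepsilon'>0$ there are $\varepsilon>0$ and a structured polynomial $\Theta$ such that
\[
\limsup_N\frac2N\log\E\bigl\{e^{(1+\varepsilon)\theta C_N^\Theta/2}\bigr\}\le\Lambda(\theta)+\varepsilon' .
\]
\end{lemma}

Both lemmas are proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}b]
By Lemmas \ref{lem:regret} and \ref{lem:burst}, under $\gamma^\star$ we have
\[
\limsup_N\frac2N\log\E\{e^{\theta C_N/2}\}\le\Lambda(\theta)\qquad\text{for every }\theta\in[0,\theta^*).
\]
Markov's inequality, optimized over $\theta$, gives $\limsup N^{-1}\log\Prob\{C_N>Nc\}\le-I(c)$. Jensen's inequality gives $\limsup\E\{C_N\}/N\le\Lambda(\theta)/\theta$, and the right side tends to $c_0$ as $\theta\downarrow0$. Part a) supplies the matching lower bounds. The last assertion is Lemma~\ref{lem:regret} with $\Theta=0$.
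\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}c]
Let $Z_N$ and $Z_N^0$ be the matrices that map $(W^{-1/2}w)(0:N-1)$ to $z(0:N-1)$ under the given policy and under $\gamma_0$. By Lemma~\ref{lem:best}, the squared Frobenius norm of $Z_N-Z_N^0$ is $o(N)$.

Fix $g<g(\gamma_0)$. Some disturbance of unit energy and finite length $m$ gives $C_m\ge g$ under $\gamma_0$. Its $\lfloor N/m\rfloor$ disjoint translates are orthonormal, so $Z_N-Z_N^0$ is $o(1)$ on at least one of them. Hence the operator norms satisfy $\liminf\|Z_N\|^2\ge g(\gamma_0)$. Now $C_N\ge\|Z_N\|^2\omega^2$ for a standard Gaussian scalar $\omega$, which gives the stated bound. Finally, $I(c)/c\to\theta^*/2$ as $c\to\infty$.
\end{proof}

\section{Numerical Results}\label{sec:num}

The gap in Theorem~\ref{thm:main}c appears already in the simplest instance, where all quantities have closed forms. Take three scalar subsystems with $d_{ij}=|i-j|$ and $A=B=Q=R=W=I$. For $(\sqrt5-1)/2\le\ell<1$, equation \eqref{eq:ric} has the valid solution
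\[
\theta=1-\frac1{\ell(1+\ell)},\qquad X=(1+\ell)I,\qquad L=-\ell I,\qquad S=\frac{1-\ell^2}{\ell}\,I .
\]
The law $u=Lx$ is admissible and gives $\Delta=S$. It solves \eqref{eq:prog}, because $\Delta\preceq\Delta_1\preceq S$ always holds. Thus $\Lambda=3\log\bigl(\ell/(1-\ell^2)\bigr)$, $\theta^*=1/2$, and
\[
c_\theta=\frac{3\ell(1+\ell)(1+\ell^2)}{(1-\ell)(1+2\ell)} .
\]
The optimal mean cost is $c_0\approx4.85$, and $g(\gamma_0)=(5+\sqrt5)/2$.

At $\ell=0.95$ the level is $c\approx72.9$ and the optimal exponent is $I(c)\approx13.4$. A linear controller with the optimal mean has exponent at most $10.1$ at this level. The controller $\gamma^\star$ attains both $c_0$ and $I(c)$. As $c\to\infty$, the ratio of $I(c)$ to the linear bound tends to $(5+\sqrt5)/4\approx1.81$.

The inequality $g(\gamma_0)>1/\theta^*$ persists when small couplings between neighbors and small noise correlations are added. Indeed, $g(\gamma_0)$ depends continuously on the data, while $u=-x$ remains admissible with gain close to $2$.

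\section{SUMMARY AND CONCLUSIONS}\label{sec:concl}

For partially nested state feedback with finite delays and white Gaussian disturbances, we have computed the best upper-tail exponent of the quadratic cost at every level. One distributed controller attains all these exponents, together with the optimal average cost and the optimal risk-averse costs below breakdown. It consists of an $\mathcal H_\infty$ optimal controller and a correction whose gains are learned from the common information.

The results concern limits in the horizon. We make no claim about performance on short horizons, and the number of adapted gains grows like $k^{1/8}$. The construction relies on every subsystem eventually learning the realized cost. It therefore does not cover noisy measurements or networks that are not strongly connected, and we leave those cases open.

\begin{thebibliography}{99}
\bibitem{Radner} R. Radner, ``Team decision problems,'' \emph{Ann. Math. Statist.}, vol. 33, 1962.
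\bibitem{HoChu} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems, Part I,'' \emph{IEEE Trans. Automat. Control}, vol. 17, 1972.
\bibitem{FAG} H. R. Feyzmahdavian, A. Alam, and A. Gattami, ``Optimal distributed controller design with communication delays: Application to vehicle formations,'' arXiv:1309.4251, 2013.
\bibitem{LL} A. Lamperski and L. Lessard, ``Optimal decentralized state-feedback control with sparsity and delays,'' \emph{Automatica}, vol. 58, 2015.
\bibitem{WXH} Y. Wang, J. Xiong, and D. W. C. Ho, ``Globally optimal state-feedback LQG control for large-scale systems with communication delays and correlated subsystem process noises,'' \emph{IEEE Trans. Automat. Control}, vol. 64, 2019.
\bibitem{LD} A. Lamperski and J. C. Doyle, ``The $\mathcal H_2$ control problem for quadratically invariant systems with delays,'' \emph{IEEE Trans. Automat. Control}, vol. 60, 2015.
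\bibitem{Jacobson} D. H. Jacobson, ``Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games,'' \emph{IEEE Trans. Automat. Control}, vol. 18, 1973.
\bibitem{Whittle} P. Whittle, ``Risk-sensitive linear/quadratic/Gaussian control,'' \emph{Adv. Appl. Probab.}, vol. 13, 1981.
\bibitem{GD} K. Glover and J. C. Doyle, ``State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity,'' \emph{Systems Control Lett.}, vol. 11, 1988.
\bibitem{KSM} J. C. Krainak, J. L. Speyer, and S. I. Marcus, ``Static team problems, Parts I and II,'' \emph{IEEE Trans. Automat. Control}, vol. 27, 1982.
\bibitem{FSJ} C.-H. Fan, J. L. Speyer, and C. R. Jaensch, ``Centralized and decentralized solutions of the linear-exponential-Gaussian problem,'' \emph{IEEE Trans. Automat. Control}, vol. 39, 1994.
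\bibitem{Lessard} L. Lessard, ``State-space solution to a minimum-entropy $\mathcal H_\infty$-optimal control problem with a nested information constraint,'' arXiv:1403.5020, 2014.
\bibitem{Matni} N. Matni, ``Distributed control subject to delays satisfying an $\mathcal H_\infty$ norm bound,'' arXiv:1402.1559, 2014.
\bibitem{DG} H. Dym and I. Gohberg, ``Extensions of band matrices with band inverses,'' \emph{Linear Algebra Appl.}, vol. 36, 1981.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{Morgan} D. R. Morgan, ``An analysis of multiple correlation cancellation loops with a filter in the auxiliary path,'' \emph{IEEE Trans. Acoust. Speech Signal Process.}, vol. 28, 1980.
\bibitem{Zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{Agarwal} N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh, ``Online control with adversarial disturbances,'' in \emph{Proc. ICML}, 2019.
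\bibitem{YuHo} J. Yu and D. Ho, ``Achieving performance and safety in large scale systems with saturation using a nonlinear system level synthesis approach,'' in \emph{Proc. American Control Conf.}, 2020.
\bibitem{BB} T. Ba\c{s}ar and P. Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. Birkh\"auser, 1995, ch. 3.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:ric}}
The case $\theta=0$ is the standard LQR theorem. Let $\theta>0$, and take a policy with gain $g<1/\theta$. Iterate \eqref{eq:ric} from $P_0=0$, computing $X_j$ from $P_{j-1}$, and $P_j$ from $X_j$ as long as $S_j\succ0$. By \eqref{eq:one} these steps are a minimization over $u$ and a maximization over $w$. They are monotone, so $X_j$ is nondecreasing.

Suppose $S_1,\dots,S_{j-1}\succ0$. On the horizon $j$, use $X_{j-k}$ at time $k$. Consider the trajectory with $x(0)=y$, $e=0$, and $r(k)=0$ for $k\ge1$. By \eqref{eq:one}, its cost satisfies $\theta C_j=\theta|y|^2_{X_j}+\En'$, where $\En'=\sum_{k=1}^{j-1}|w(k)|^2_{W^{-1}}$. The polarization used for \eqref{eq:polar}, together with $\tilde x(0)=0$, shows that no input is cheaper against the same $w$. Hence
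\[
\theta|y|^2_{X_j}+\En'\le\theta g\bigl(|y|^2_{W^{-1}}+\En'\bigr).
\]
It follows that $S_j\succeq(1-\theta g)W^{-1}$, and that $\En'$ and $C_j$ are bounded uniformly in $j$. So the iteration continues, and it converges to a solution with $X\succeq0$ and $S\succ0$. The trajectories converge pointwise to $x(k)=\bigl((I+\Gamma)(A+BL)\bigr)^ky$, which is square summable by \eqref{eq:detect}. As $y$ is arbitrary, the solution is valid. \qed

\subsection{Proof of Lemma~\ref{lem:regret}}
Choose $k_0$ with $\Theta\in\mathcal S_{k_0}$. Below, $\kappa$ does not depend on $k_0$, while $\kappa'$ may. Since $|\bar w(t)|\le\sqrt n\,\beta_k$ for $t\le k$, we have $\|D^k\|\le\kappa\beta_k^{3/2}|z(k)|$. Put $y_t=\beta_t^{3/2}\|\Theta^t-\Theta^{t-1}\|$. The sets $\mathcal S_t$ are convex and increasing, and projection is nonexpansive. Therefore
\begin{equation}\label{eq:drift}
y_t\le\min\{\kappa\beta_t^{-1}|z(t)|,\ 2\beta_t^{5/2}\},\qquad\text{so}\qquad
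\|y\|_N\le\kappa\beta_{k_0}^{-1}\sqrt{C_N}+\kappa' .
\end{equation}
By convexity, $C_N-C_N^\Theta\le2\sum_{k<N}z(k)^T\bigl(z(k)-z^\Theta(k)\bigr)$, where
\[
z(k)-z^\Theta(k)=\sum_{p,m}G_p\bigl(\Theta_m^{k-p-d}-\Theta_m\bigr)\bar w(k-p-m).
\]
For $k<k_0$ this difference is bounded by $\kappa'$, so these times contribute at most $\kappa'\sqrt{C_N}$.

For $k\ge k_0$, replace $\Theta^{k-p-d}$ by $\Theta^{k-1}$ and estimate the error:
\begin{align*}
z(k)^T\bigl(z(k)-z^\Theta(k)\bigr)-\langle D^k,\Theta^{k-1}-\Theta\rangle
&\le\kappa|z(k)|\,\beta_k^{3/2}\sum_p\|G_p\|\sum_{t=k-p-d+1}^{k-1}\|\Theta^t-\Theta^{t-1}\|\\
&\le\kappa|z(k)|\sum_{0\le t<k}\rho^{k-t}y_t .
\end{align*}
The last step uses the stability of $G$ and $\beta_k\le(1+|k-t|)\beta_t$. By Young's convolution inequality, these errors sum to at most $\kappa\sqrt{C_N}\,\|y\|_N$.

Nonexpansiveness of the projection also gives, for $k\ge k_0$,
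\[
2\langle D^k,\Theta^{k-1}-\Theta\rangle\le\beta_k^4\bigl(\|\Theta^{k-1}-\Theta\|^2-\|\Theta^k-\Theta\|^2\bigr)+\beta_k^{-4}\|D^k\|^2 .
\]
The distances are at most $2\beta_N$, and $\beta_k$ increases. Summation by parts bounds the sum over $k_0\le k<N$ by $4\beta_N^6+\kappa\beta_{k_0}^{-1}C_N$. Together with \eqref{eq:drift}, this yields
\[
C_N-C_N^\Theta\le4(N+2)^{3/4}+\kappa\beta_{k_0}^{-1}C_N+\kappa'\sqrt{C_N}.
\]
Given $\delta>0$, take $k_0$ so large that $\kappa\beta_{k_0}^{-1}\le\delta$, and use $\kappa'\sqrt{C_N}\le\delta C_N+\kappa'^2/(4\delta)$. Choosing $\delta$ with $(1-2\delta)^{-1}=1+\varepsilon$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:burst}}
Let $z=T_\theta w$ be the response of $\gamma_\theta$, and let $\Pi_N$ be the matrix of the form $\En_N(w)-\theta\|T_\theta w\|_N^2$. By \eqref{eq:margin},
\begin{equation}\label{eq:Pi}
\mu I\preceq\Pi_N\preceq\kappa I,\qquad
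(\det W)^{-N/2}(\det\Pi_N)^{-1/2}\le\kappa e^{N\Lambda(\theta)/2}.
\end{equation}
By Lemmas \ref{lem:white}, \ref{lem:reg} and \ref{lem:param}, the filter $w\mapsto v$ that represents $\gamma_\theta$ in \eqref{eq:param} is stable and structured. Given $\varepsilon\in(0,1)$, truncate it to a polynomial $\Theta$ such that $T=T_\infty+G\Theta$ is within $\varepsilon$ of $T_\theta$ in the operator norm on $\ell_2$. From now on constants may depend on $\varepsilon$ and $\Theta$, except for $\kappa_0$ below.

Let $\tau$ be uniform on $[1/2,1]$, and denote the average over $\tau$ by $\operatorname{av}$. Split $w=w'+w''$, where $w'(k)$ keeps the coordinates of $w(k)$ of magnitude at most $\beta_k^\tau$ and $w''(k)$ keeps the others. The definition of $\bar w$ says that $\bar w=\operatorname{av}w'$. By convexity,
\begin{equation}\label{eq:av}
C_N^\Theta\le\operatorname{av}\|Tw'+T_\infty w''\|_N^2 .
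\end{equation}
We proceed in three steps.

\emph{Step 1: the cross terms are negligible.} Since $T$ and $T_\infty$ are stable, the cross terms between $w'$ and $w''$ in $(1+\varepsilon)\theta\|Tw'+T_\infty w''\|_N^2-\En_N(w'+w'')$ are at most
\[
\Omega=\kappa\sum_{k,t<N}\ \sum_{i,j=1}^n\rho^{|k-t|}\,|w'_{(i)}(k)|\,|w''_{(j)}(t)| ,
\]
where the subscripts denote scalar coordinates. Fix $\delta\in(0,1)$ and one term of the sum. Put $\alpha=|w_{(i)}(k)|$ and $\alpha'=|w_{(j)}(t)|$. The product equals $\alpha\alpha'$ if $\alpha\le\beta_k^\tau$ and $\alpha'>\beta_t^\tau$, and is zero otherwise.

If $\alpha\le\delta\alpha'$, the product is at most $\delta\alpha'^2$. If $\alpha>\delta\alpha'$, it is nonzero only when
\[
\frac{\delta\beta_k^\tau}{1+|k-t|}<\alpha\le\beta_k^\tau .
\]
This confines $\tau$ to an interval of length $\log\bigl((1+|k-t|)/\delta\bigr)/\log\beta_k$. In either case the average of the product is at most
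\[
\delta\alpha'^2+(\alpha^2+\alpha'^2)\,\frac{\log\bigl((1+|k-t|)/\delta\bigr)}{\log\beta_k}.
\]
Choose $\delta$ small and then $k_0$ large. The terms with $k\ge k_0$ then contribute at most $\frac\varepsilon2\|w\|_N^2$ to $\operatorname{av}\Omega$. For $k<k_0$ we have $|w'_{(i)}(k)|\le\beta_{k_0}$, so those terms contribute at most $\kappa\|w\|_N$. Hence
\[
\operatorname{av}\Omega\le\varepsilon\|w\|_N^2+\kappa .
\]

\emph{Step 2: the exponent separates.} We have $\|w\|_N^2=\|w'\|_N^2+\|w''\|_N^2$ and $\theta^*\|T_\infty w''\|_N^2\le\En_N(w'')$, with $\theta<\theta^*$. Combine these facts with \eqref{eq:Pi}, \eqref{eq:av} and Step 1. For all sufficiently small $\varepsilon$ we obtain
\begin{equation}\label{eq:sep}
(1+\varepsilon)\theta C_N^\Theta-\En_N(w)\le\kappa-\operatorname{av}\bigl(|w'|^2_{\Pi}+\mu\|w''\|_N^2\bigr),
\qquad \Pi=(1-\kappa_0\varepsilon)\Pi_N\succ0 .
\end{equation}
Here $w'$ stands for $w'(0:N-1)$, and $\kappa_0$ does not depend on $\varepsilon$ or $\Theta$.

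\emph{Step 3: integration.} Fix $\tau$, and partition $\mathbb R^{nN}$ according to the set $J$ of coordinates that belong to $w''$. Let $\Pi^J$ be $\Pi$ with the rows and columns in $J$ deleted. The inequalities of Fischer and Hadamard give $\det\Pi\le\kappa^{|J|}\det\Pi^J$.

A coordinate in $J$ at time $k$ exceeds $\beta_k^{1/2}$ in magnitude, so its integral is at most $\kappa e^{-\mu\beta_k/4}$. Extend the integrals over the other coordinates to the whole real line, and sum over $J$:
\[
\int\exp\Bigl(-\tfrac12|w'|^2_\Pi-\tfrac\mu2\|w''\|_N^2\Bigr)dw
\le\frac{(2\pi)^{nN/2}}{(\det\Pi)^{1/2}}\prod_{k\ge0}\bigl(1+\kappa e^{-\mu\beta_k/4}\bigr)^n .
\]
The product converges, and the bound does not depend on $\tau$. Exponentiate half of \eqref{eq:sep}, apply Jensen's inequality to the average over $\tau$, integrate over $w$, and use \eqref{eq:Pi}. This gives
\[
\E\bigl\{e^{(1+\varepsilon)\theta C_N^\Theta/2}\bigr\}\le\kappa\,(1-\kappa_0\varepsilon)^{-nN/2}\,e^{N\Lambda(\theta)/2}.
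\]
It remains to choose $\varepsilon$ so that $-n\log(1-\kappa_0\varepsilon)\le\varepsilon'$. \qed

\end{document}
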